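\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{An overlap threshold for deconvolution in unlinked linear models\\ with heavy-tailed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unlinked regression, $n$ covariates and $n$ responses come in two files that cannot be matched. The files may describe the same individuals, different ones, or some of each. We show that the fraction $\rho$ of shared individuals can be decisive even at a fixed noise level. We consider the linear model in a fixed dimension $d\ge2$, where the latent predictor $Z$ has polynomial tails of index $\nu>2$ and the covariates do not degenerate in these tails. If $\rho\ll n^{-1/(2\nu+1)}$, the minimax rate for the distribution of $Z$ in the Wasserstein distance of order 1 is $(\log n)^{-1/2}$ under known Gaussian noise, as if there were no covariates, and consistent estimation is in general impossible under unknown noise. If $\rho$ exceeds this threshold by a power of $n$, both the distribution of $Z$ and the regression vector can be estimated at a polynomial rate, which we determine up to a logarithmic factor. This holds even if the two marginal distributions do not identify the regression vector. Our estimator is given neither the noise distribution, nor $\rho$, nor $\nu$. It only needs a bound on the regression vector and on an exponential moment of the noise. For sub-Gaussian covariates, the minimax rate remains logarithmic for every overlap.
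\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
Unlinked regression asks for the relation between a response $Y$ and a covariate $X$ when each is sampled but no pair is observed. It is closely tied to deconvolution; see \citet{CS16}, \citet{RW19} and \citet{BDD21}. Deconvolution is notoriously slow under Gaussian noise \citep{CH88,Fan91}. In the Wasserstein distance $W_1$, the distribution of $Z$ can be recovered from $n$ copies of $Z+\epsilon$ only at the rate $(\log n)^{-1/2}$ \citep{DM13}.

\citet{BDND25} showed that this barrier can be avoided if $Z=\beta_0^\top X$ and an unlinked sample of $X$ is available. Building on the estimator of \citet{AB24}, they obtain the rate $n^{-1/2}$ for the distribution of $Z$. Their theorem concerns one fixed distribution of $X$, requires the noise distribution to be known, and assumes that a certain Hessian is nonsingular, which rules out spherically symmetric designs. It does not recover $\beta_0$, since many vectors may produce the same distribution of $Z$; see \citet{BSS25}.

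Their setting has a further feature. The two samples may be independent, may come from the same individuals, or may intersect partially, and the theorem does not distinguish these cases. Existing results suggest that there is nothing to distinguish unless the noise vanishes. In monotone regression with supersmooth noise, \citet{DuMu24} prove that shuffled and unlinked data have the same minimax rate unless the noise level falls to about $n^{-1/2}$. For fully shuffled linear regression with Gaussian covariates in a fixed dimension, \citet{GWX26} prove that the dependence between the files can be detected with vanishing error if and only if the noise level tends to zero, and they estimate $\beta_0$ consistently in that case. See also the lower bounds of \citet{HSS17}.

We show that the situation is entirely different when $Z$ has polynomial tails, as is commonly assumed for incomes or firm sizes. At a fixed noise level, a vanishing fraction of shared individuals removes the need for identifiability, for the Hessian condition and for a known noise distribution. Our contributions are the following.
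\begin{enumerate}[label=(\roman*)]
\item We introduce a least squares criterion whose expectation contains a risk for \emph{linked} data. For known overlap and unknown sub-exponential noise, it gives an error bound for every design with a finite mean (Theorem \ref{th:general}).
\item Under the tail conditions (A1)--(A3) below, we find the minimax rates for $\beta_0$ and for the distribution of $Z$, up to logarithmic factors. The rate for the distribution changes from logarithmic to polynomial at the overlap $n^{-1/(2\nu+1)}$. Above this threshold, one estimator adapts to the noise, the overlap and the tails (Theorems \ref{th:upper} and \ref{th:lower}, Corollary \ref{cor}).
\item Below the threshold, if the noise has a bounded density, the files are asymptotically indistinguishable from independent ones. For sub-Gaussian designs no overlap improves the minimax rate (Propositions \ref{pr:indep} and \ref{pr:light}).
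\end{enumerate}

The closest earlier work is on the broken sample problem \citep{DG80,BH05}. For a fixed and known joint distribution, and files of proportional sizes, \citet{JWX25} prove that dependence can be detected with vanishing error whenever the $\chi^2$-information is infinite, and they characterize when detection is possible. The idea of using the correlated fluctuations of the two empirical measures comes from this literature and is also the basis of \citet{GWX26}. That a displacement distribution can be learned from two unlinked point processes goes back to \citet{Brown70} in queueing theory. Tail conditions are used for identification from marginal distributions by \citet{DGM22}, and a different route to deconvolution with unknown noise, for multivariate signals, is given by \citet{GLL22}. To our knowledge, minimax estimation rates as a function of the overlap have not been obtained before.

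\subsection{The setting}\label{sec:setting}
Let $X$ be a random vector in $\RR^d$, with $d\ge2$ fixed, and let
\[
Y=Z+\epsilon,\qquad Z=\beta_0^\top X,
\]
where $\epsilon\sim Q_0$ is independent of $X$. For a known constant $B\ge4$, we assume throughout that
\[
\|\beta_0\|\le B,\qquad Q_0\in\mathcal Q:=\Big\{Q:\ \int e^{|t|/B}\,dQ(t)\le2\Big\}.
\]
The noise need not have a density or be centred, and its characteristic function may vanish.

Each of the $n$ individuals in the covariate file also appears in the response file with probability $\rho=\rho_n\in[0,1]$, and is otherwise replaced by a new individual. Thus $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d.\ with distribution
\begin{equation}\label{eq:model}
\rho\,P_{X,Y}+(1-\rho)\,P_X\otimes P_Y,
\end{equation}
and we observe only the two \emph{unordered} samples $\mathcal X_n=\{X_1,\dots,X_n\}$ and $\mathcal Y_n=\{Y_1,\dots,Y_n\}$. The files are independent if $\rho=0$ and shuffled if $\rho=1$. We wish to estimate $\beta_0$ and the distribution $\mu_0$ of $Z$.

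For $\nu>2$, $\kappa\in[0,1]$ and $A\ge1$, let $\mathcal M=\mathcal M(\nu,\kappa,A)$ be the set of models $(P_X,\beta_0,Q_0)$ as above such that, for all $t\ge1$,
\begin{enumerate}[label=(A\arabic*)]
\item $\PP(\|X\|\ge t)\le At^{-\nu}$;
\item $\PP(t\le|Z|\le t+1)\le At^{-\nu-1}$;
\item $\PP\big(|Z|\ge t,\ |u^\top X-b|\ge t^\kappa/A\big)\ge t^{-\nu}/A$ for all unit vectors $u$ and all $b\in\RR$.
\end{enumerate}
Condition (A3) says that $Z$ does have a tail of index $\nu$ and that, given $|Z|\ge t$, the covariate has a spread of at least order $t^\kappa$ in every direction. No smoothness is imposed on $P_X$. We write $\mathcal M_0$ for the subset of $\mathcal M$ on which $Q_0=\mathcal N(0,1)$.

\subsection{Notation}
We assume $n\ge3$ and put $\ell=\log n$. The empirical distribution of $\beta^\top X_1,\dots,\beta^\top X_n$ is $\mu^*_\beta$. With $\varphi$ the standard normal density, let
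\[
\mathcal G=\{\varphi*Q:\ Q\in\mathcal Q\},\qquad
\mathcal G^\circ=\{\alpha G:\ 0\le\alpha\le1,\ G\in\mathcal G\},\qquad G_0=\varphi*Q_0 .
\]
We set $\gamma(t)=\EE\varphi(t-Y)$ and $\tau(L)=\sup_{|t|\ge L}\gamma(t)$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $H_L=L^2(\{t:|t|\ge L\})$, where $L$ will be clear from the context.

The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, are positive and depend at most on $d,A,B,\nu,\kappa$. The same holds for the meaning of ``$n$ large''. Our rates are expressed through
\begin{equation}\label{eq:rates}
L_n=\Big(\frac n\rho\Big)^{\frac1{\nu+1}},\qquad
N_n=\rho^2L_n=\big(n\rho^{2\nu+1}\big)^{\frac1{\nu+1}},\qquad
\psi_n=\frac1{L_n^\kappa\sqrt{N_n}},
\end{equation}
with $N_n=0$ if $\rho=0$.

\subsection{Organization of the paper}
Section \ref{sec:main} defines the estimators and states the upper and lower bounds. Section \ref{sec:ex} gives two examples. Section \ref{sec:proofs} states five lemmas, deduces the main results from them, and then proves the lemmas.

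\section{Main results}\label{sec:main}
\subsection{Least squares with overlapping files}
For $r\in[0,1]$, $L\ge0$, $\|\beta\|\le B$ and $G\in\mathcal G^\circ$, define
\[
\DD_{r,L}(\beta,G)=\int_{|t|\ge L}\bigg\{\Big(\sum_{j=1}^n\varphi(t-Y_j)-\sum_{i=1}^nG(t-\beta^\top X_i)\Big)^2-(1-r)\sum_{i=1}^nG(t-\beta^\top X_i)^2\bigg\}dt .
\]
This depends on the unordered samples only. Like the criterion of \citet{AB24}, it compares the responses with the fitted values convolved with the noise. It differs in three ways: it compares densities, it looks only at the tails, and it reweights the diagonal terms.

To see the effect, let $h=G(\cdot-\beta^\top X)-G_0(\cdot-\beta_0^\top X)$. The proof of Lemma \ref{lem:basic} shows that
\[
\EE\big[\DD_{\rho,L}(\beta,G)-\DD_{\rho,L}(\beta_0,G_0)\big]
=n(n-1)\|\EE h\|^2+n\rho\,\EE\|h\|^2-2n(1-\rho)\langle\EE h,\gamma\rangle .
\]
The first term compares marginal distributions, and the last is negligible. The middle term compares the true and the fitted \emph{conditional} distributions of $Y$ given $X$. The following theorem shows that it can be exploited.

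Let $D=D(B)$ be the constant of Lemma \ref{lem:curv}, let $(X',Z')$ be an independent copy of $(X,Z)$, and put
\[
q(L)=\PP(|Z|\ge L+D),\qquad
\mathsf d_L(v)=\EE\Big[\min\{1,|v^\top(X-X')|^2\}\ \Big|\ |Z|,|Z'|\ge L+D\Big].
\]

\begin{theorem}\label{th:general}
Suppose that $\EE\|X\|\le A$ and $\rho>0$. Fix $L\ge0$ with $q(L)>0$, and let $(\widetilde\beta_n,\widetilde G_n)$ minimize $\DD_{\rho,L}$ over $\{\|\beta\|\le B\}\times\mathcal G$. Then, with probability at least $1-Cn^{-3}$,
\[
\mathsf d_L(\widetilde\beta_n-\beta_0)\le\frac{C\log^5n}{q(L)\min\{n\rho,\ \rho^2/\tau(L)\}},
\]
where $C$ depends only on $d,A,B$.
\end{theorem}

A minimizer exists because $\mathcal G$ is compact in $L^2(\RR)$. The denominator acts as a number of linked pairs. It is at most $n\rho\,q(L)$, the expected number of shared individuals in the tails. It is smaller when the number $n\tau(L)$ of responses per unit length exceeds $\rho$, for then accidental neighbours hide the true ones. In $\mathcal M$ the two effects balance at $L=L_n$. There we have about $N_n$ effective pairs, each with leverage $L_n^\kappa$, which explains the rate $\psi_n$.

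\subsection{Adaptive estimation and the overlap threshold}
We now choose $r$ and $L$ from the data. If $r$ overstates the overlap, the criterion prefers a noise density of total mass less than one. We therefore take the largest $r$ at which a probability density is still nearly optimal.

Let $S(t)=\#\{j:|Y_j|\ge t\}$. For $r\in\{1/n,2/n,\dots,1\}$, let $\widehat L_r$ be the smallest $L\in\{1,2,4,\dots\}$ such that $S(L)\le rL/\ell^2$. Call $(r,\beta,G)$, with $\|\beta\|\le B$ and $G\in\mathcal G$, \emph{admissible} if, for $L=\widehat L_r$,
\begin{gather}
\#\{i:|\beta^\top X_i|\ge2L\}\ge\tfrac12S(3L),\label{eq:adm1}\\
\DD_{r,L}(\beta,G)\le\inf_{\|\beta'\|\le B,\ G'\in\mathcal G^\circ}\DD_{r,L}(\beta',G')+\ell^6 .\label{eq:adm2}
\end{gather}
Let $(\widehat\rho_n,\widehat\beta_n,\widehat G_n)$ be a measurable choice of an admissible triple with the largest $r$, and let it be zero if there is none. As in \citet{BDND25}, we estimate $\mu_0$ by $\mu^*_{\widehat\beta_n}$. The procedure uses only the data and $B$.

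\begin{theorem}\label{th:upper}
Suppose that $n$ is large and $N_n\ge\log^{10}n$. For every model in $\mathcal M$, the following holds.
\begin{enumerate}
\item With probability at least $1-1/n$,
\[
\|\widehat\beta_n-\beta_0\|\le C\psi_n\log^4n
\qquad\text{and}\qquad
|\widehat\rho_n/\rho-1|\le CN_n^{-1/2}\log^{9/2}n .
\]
\item $\EE\|\widehat\beta_n-\beta_0\|+\EE W_1(\mu^*_{\widehat\beta_n},\mu_0)\le C\psi_n\log^4n$.
\end{enumerate}
\end{theorem}

For a class $\mathcal M'$ of models, consider the minimax risks
\[
R^\beta_n(\mathcal M')=\inf_{\widehat\beta}\sup_{\mathcal M'}\EE\|\widehat\beta-\beta_0\|,\qquad
R^\mu_n(\mathcal M')=\inf_{\widehat\mu}\sup_{\mathcal M'}\EE W_1(\widehat\mu,\mu_0),
\]
where the estimators may depend on $\rho$ and on the class.

\begin{theorem}\label{th:lower}
Let $A$ be large enough, depending on $d$ and $\nu$. There is $c_0>0$ such that the following holds for $n$ large.
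\begin{enumerate}
\item If $N_n\ge c_0$, then $R_n^\beta(\mathcal M_0)\ge c\psi_n$ and $R_n^\mu(\mathcal M_0)\ge c\min\{\psi_n,(\log n)^{-1/2}\}$.
\item If $N_n\le c_0$, then $R_n^\beta(\mathcal M_0)\ge c$, $R_n^\mu(\mathcal M_0)\ge c(\log n)^{-1/2}$ and $R_n^\mu(\mathcal M)\ge c$.
\end{enumerate}
\end{theorem}

Under known Gaussian noise and a bounded moment of order larger than two, the rate $(\log n)^{-1/2}$ is attained from the responses alone \citep[Theorem 2.6]{DuMu24}. Also, all the risks above are bounded. Theorems \ref{th:upper} and \ref{th:lower} therefore give the following phase diagram.

\begin{corollary}\label{cor}
Let $A$ be as in Theorem \ref{th:lower}, and let $\rho=n^{-a}$ with $a\ge0$ fixed.
\begin{enumerate}
\item If $a>1/(2\nu+1)$, then $R^\mu_n(\mathcal M_0)\asymp(\log n)^{-1/2}$, $R_n^\mu(\mathcal M)\asymp1$ and $R_n^\beta(\mathcal M_0)\asymp1$ as $n\to\infty$.
\item If $a<1/(2\nu+1)$, then $R_n^\beta$ and $R_n^\mu$, over $\mathcal M_0$ as well as over $\mathcal M$, equal $n^{-\zeta}$ up to a factor of order $\log^4n$, where
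\[
\zeta=\frac{(2\kappa+1)(1+a)}{2(\nu+1)}-a>0 .
\]
\end{enumerate}
\end{corollary}

As $a$ increases to $1/(2\nu+1)$, the exponent $\zeta$ tends to $2\kappa/(2\nu+1)$. For $\kappa>0$ it therefore jumps at the threshold. Above the threshold, knowing the noise distribution gains at most a logarithmic factor. There is no conflict with the rate $n^{-1/2}$ of \citet{BDND25}, which is for a fixed regular design, whereas our risks are uniform over the class.

The threshold is not merely a worst-case effect. Let $\mathsf P^\rho_n$ be the distribution of the two unordered samples.

\begin{proposition}\label{pr:indep}
Suppose that $\epsilon$ has a density bounded by $M_\epsilon$ and that $\rho\le1/2$. For every design and every $L>0$,
\[
\TV(\mathsf P_n^\rho,\mathsf P_n^0)\le4\rho\sqrt{2M_\epsilon L}+4n\rho\,\PP(|Y|>L).
\]
In particular, for a model in $\mathcal M$, $\TV(\mathsf P_n^\rho,\mathsf P_n^0)\lesssim\sqrt{M_\epsilon N_n}+N_n$.
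\end{proposition}

This is a truncated analogue of the $\chi^2$ bounds of \citet{BH05} and \citet{JWX25}. Finally, some assumption of heavy tails is necessary for Theorem \ref{th:upper}.

\begin{proposition}\label{pr:light}
Let $\mathcal M_{\rm sg}$ be the set of models with $Q_0=\mathcal N(0,1)$ and $1\le\|\beta_0\|\le2$, in which $X$ has a density bounded by $A$ and $\EE e^{\|X\|^2}\le A$. If $A$ is large enough, depending on $d$, then $R_n^\mu(\mathcal M_{\rm sg})\ge c(\log n)^{-1/2}$ for $n$ large and every $\rho\in[0,1]$.
\end{proposition}

We do not determine the exact logarithmic factors, nor the behaviour for $c_0<N_n<\log^{10}n$, and we do not study the computation of the estimators.

\section{Examples}\label{sec:ex}
\noindent\textbf{Example 1.} Let $X$ have a spherical Student distribution with $\nu>2$ degrees of freedom, and let $\beta_0\ne0$. Conditions (A1)--(A3) hold with $\kappa=1$, and they still hold if the density is multiplied by any function bounded above and away from zero. In the spherical case, independent files carry no information on the direction of $\beta_0$. For $\nu=3$, shuffled files give $\beta_0$ at the rate $n^{-3/8}$, up to logarithms. An overlap slightly above $n^{-1/7}$ still gives a rate close to $n^{-2/7}$. If $\rho\ll n^{-1/7}$ and the noise has a bounded density, Proposition \ref{pr:indep} shows that no two directions can be told apart.

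\medskip
\noindent\textbf{Example 2.} Let the first covariate have a density of order $(1+|x|)^{-\nu-1}$ and a nonzero coefficient. Let the others be standard Gaussian and independent of it. Then (A1)--(A3) hold with $\kappa=0$. The marginal distributions identify neither the direction of the Gaussian coefficients nor, if the noise is unknown, their norm. Yet any fixed $\rho>0$ gives all the coefficients at the rate $n^{-1/(2\nu+2)}\log^4n$. A single heavy-tailed covariate thus suffices.

\section{Proofs}\label{sec:proofs}
\subsection{Preparatory lemmas}
\begin{lemma}\label{lem:G}
Every $G\in\mathcal G^\circ$ satisfies $0\le G(t)\le\min\{1,Ce^{-|t|/B}\}$ and $\|G(\cdot-a)-G\|_{L^2(\RR)}\le|a|$. Moreover, $\mathcal G^\circ$ contains an $n^{-2}$-net for $L^2(\RR)$ with at most $\exp(C\ell^{5/2})$ elements.
\end{lemma}

For $\alpha\in[0,1]$, define
\[
h(x)=G(\cdot-\beta^\top x)-\alpha G_0(\cdot-\beta_0^\top x)\in H_L,\qquad V_{\alpha,L}(\beta,G)=\EE\|h(X)\|^2 .
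\]
The next lemma is the main step of the upper bounds. It requires no information on the distribution of $\beta^\top X$ for $\beta\neq\beta_0$.

\begin{lemma}\label{lem:basic}
Suppose that $\EE\|X\|\le A$. Fix $L\ge0$ and $0<\rho\le r\le1$, and put $\alpha=\rho/r$. With probability at least $1-Cn^{-3}$, for all $\|\beta\|\le B$ and $G\in\mathcal G^\circ$,
\[
\DD_{r,L}(\beta,G)-\DD_{r,L}(\beta_0,\alpha G_0)\ge\frac{nr}4V_{\alpha,L}(\beta,G)-C\ell^5\Big(1+\frac{n\tau(L)}r\Big)-Cn^2(1-\alpha)^2\|\gamma\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:curv}
There are $D,c>0$, depending only on $B$, such that for all $\alpha\in[1/2,1]$, $G\in\mathcal G$, $\beta\in\RR^d$ and $L\ge0$ with $q(L)>0$,
\[
V_{\alpha,L}(\beta,G)\ge c\,q(L)\,\mathsf d_L(\beta-\beta_0).
\]
\end{lemma}

\begin{lemma}\label{lem:tails}
For every model in $\mathcal M$, every $L\ge1$ and every $v\in\RR^d$,
\begin{gather*}
\PP(|Z|\ge L)\asymp\PP(|Y|\ge L)\asymp L^{-\nu},\qquad\tau(L)\lesssim L^{-\nu-1},\qquad\|\gamma\|^2\lesssim L^{-2\nu-1},\\
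q(L)\,\mathsf d_L(v)\gtrsim L^{-\nu}\min\{1,L^{2\kappa}\|v\|^2\}.
\end{gather*}
\end{lemma}

The lower bounds rest on the last lemma. Its proof uses only that a statistic of unlinked files does not change when two responses are exchanged. The use of common minorants recalls the blanket decomposition of \citet{BBGN19} in differential privacy. We say that an integrable function $\Delta(x,y)$ has \emph{zero marginals} if its integral over either variable vanishes almost everywhere.

\begin{lemma}\label{lem:swap}
Let $f_+$ and $f_-$ be probability densities on $\RR^d\times\RR$ with respect to a $\sigma$-finite product measure. Let $\mathsf P_\pm$ be the distribution of the two unordered samples formed from $n$ i.i.d.\ pairs with density $f_\pm$. Suppose that
\[
f_+-f_-=\sum_k\Delta_k+\Delta'+\Delta'',
\]
where the sum is finite, all terms are integrable, and each $\Delta_k$ has zero marginals. Let $m_k(x,y)=a_k(x)b_k(y)\ge0$ have mass $|m_k|>0$ and satisfy $\sum_km_k\le\min\{f_+,f_-\}$. Then, with $0/0=0$,
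\[
\TV(\mathsf P_+,\mathsf P_-)\le2\Big(\sum_k\frac1{|m_k|}\int\frac{\Delta_k^2}{m_k}\Big)^{1/2}+\Big(2n\int\frac{(\Delta')^2}{f_++f_-}\Big)^{1/2}+n\int|\Delta''| .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th:general}}
Apply Lemma \ref{lem:basic} with $r=\rho$, so that $\alpha=1$. At the minimizer, the left-hand side is not positive. Hence
\[
V_{1,L}(\widetilde\beta_n,\widetilde G_n)\le C\ell^5\Big(\frac1{n\rho}+\frac{\tau(L)}{\rho^2}\Big),
\]
and Lemma \ref{lem:curv} gives the claim.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:upper}}
\emph{Step 1: the windows.} For $r\ge\rho$, let $\Lambda_r=(n\ell^2/r)^{1/(\nu+1)}$. Then $\Lambda_r\ge r^2\Lambda_r\ge N_n\ge\ell^{10}$ and $n\Lambda_r^{-\nu}=r\Lambda_r/\ell^2\ge\ell^8$. By Lemma \ref{lem:tails}, we can fix a constant $K$ such that $\EE S(t)\le rt/(2\ell^2)$ at $t=K\Lambda_r/2$, and $\EE S(t)\ge2rt/\ell^2$ at $t=\Lambda_r/K$. Since $S$ is nonincreasing, Chernoff's inequality gives
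\[
\widehat L_r\in\mathcal L_r:=\{1,2,4,\dots\}\cap[\Lambda_r/K,K\Lambda_r]
\]
with probability at least $1-2e^{-c\ell^8}$. The set $\mathcal L_r$ has boundedly many elements. For $L\in\mathcal L_r$ and $n_L:=nL^{-\nu}$, Lemma \ref{lem:tails} yields
\begin{equation}\label{eq:window}
rn_L\gtrsim N_n/\ell^2\ge\ell^8,\qquad n\tau(L)\lesssim r/\ell^2,\qquad n^2\|\gamma\|^2\lesssim rn_L/\ell^2 .
\end{equation}

Let $r_0=\lceil n\rho\rceil/n$. Since $N_n\ge1$ implies $n\rho\ge1$, we have $\rho\le r_0\le2\rho$. We work on the event on which the following statements hold for all grid points $r\ge\rho$ and all $L\in\mathcal L_r$:
\begin{enumerate}[label=(\alph*)]
\item $\widehat L_r\in\mathcal L_r$;
\item the inequality of Lemma \ref{lem:basic} holds for $(r,L)$, and also for $(\rho,L)$ if $r=r_0$;
\item $S(3L)$ and $\#\{i:|\beta_0^\top X_i|\ge2L\}$ are within $10\%$ of their means;
\item $\#\{i:|\beta^\top X_i|\ge2L\}\le2n\PP(|\beta^\top X|\ge2L)+C\ell$ for all $\beta$.
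\end{enumerate}
Lemma \ref{lem:basic} applies because (A1) bounds $\EE\|X\|$. Statement (c) follows from Chernoff's inequality, both means being of order $n_L\gtrsim\ell^8$. Statement (d) is the relative deviation inequality of Vapnik and Chervonenkis for unions of two half-spaces \citep[Theorem 5.1]{BBL05}. Each statement fails with probability at most $Cn^{-3}$ for a given $(r,L)$. The event thus has probability at least $1-1/n$ for $n$ large.

\emph{Step 2: $(r_0,\beta_0,G_0)$ is admissible.} Let $L=\widehat L_{r_0}$. We have
\[
\PP(|Y|\ge3L)\le\PP(|Z|\ge2L)+2e^{-L/B}\le1.1\,\PP(|Z|\ge2L),
\]
so (c) gives \eqref{eq:adm1}. By (b) for $(\rho,L)$ and \eqref{eq:window}, $(\beta_0,G_0)$ minimizes $\DD_{\rho,L}$ over $\{\|\beta\|\le B\}\times\mathcal G^\circ$ up to $C\ell^5$. Since $|\DD_{r_0,L}-\DD_{\rho,L}|\le n(r_0-\rho)\le1$, \eqref{eq:adm2} follows. Hence $\widehat\rho_n\ge\rho$.

\emph{Step 3: admissible triples with $r\ge\rho$ are accurate.} Let $(r,\beta,G)$ be such a triple. Put $L=\widehat L_r$, $\alpha=\rho/r$ and $V=V_{\alpha,L}(\beta,G)$. By \eqref{eq:adm1}, (c) and (d), we have $\PP(|\beta^\top X|\ge2L)\gtrsim L^{-\nu}$.

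By Lemma \ref{lem:G}, $G$ has mass at least $1-1/n$ on $I=[-C\ell,C\ell]$, and $C\ell\le L$. If $|\beta^\top x|\ge2L$, the interval $\beta^\top x+I$ lies in $\{|t|\ge L\}$, and the integral of $h(x)$ over it is at least $1-1/n-\alpha$. The Cauchy--Schwarz inequality gives $\|h(x)\|^2\gtrsim(1-\alpha-1/n)_+^2/\ell$ for such $x$. Therefore
\begin{equation}\label{eq:mass}
n_L(1-\alpha)^2\lesssim\ell nV+1 .
\end{equation}
Now use the competitor $(\beta_0,\alpha G_0)$ in \eqref{eq:adm2}. By (b), \eqref{eq:window} and \eqref{eq:mass},
\[
nrV\lesssim\ell^6+\frac{rn_L(1-\alpha)^2}{\ell^2}\lesssim\ell^6+\frac{nrV}{\ell}.
\]
Thus $nrV\lesssim\ell^6$ for $n$ large. Returning to \eqref{eq:mass}, we get $(1-\alpha)^2\lesssim\ell^7/(rn_L)\lesssim\ell^9/N_n$. In particular $\alpha\ge1/2$, which proves the bound on $\widehat\rho_n$ and shows that $L\gtrsim L_n$. Lemmas \ref{lem:curv} and \ref{lem:tails} now give
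\[
\min\{1,L^{2\kappa}\|\beta-\beta_0\|^2\}\lesssim\frac{nrV}{rn_L}\lesssim\frac{\ell^8}{N_n}.
\]
The right-hand side tends to zero, so $\|\beta-\beta_0\|\lesssim\psi_n\ell^4$. This proves the first claim.

\emph{Step 4: the risks.} As $2\kappa+1\le\nu+1$, we have $\psi_n^{-2}=\rho^2L_n^{2\kappa+1}\le n$. Since $\|\widehat\beta_n-\beta_0\|\le2B$, the first claim implies $\EE\|\widehat\beta_n-\beta_0\|^2\lesssim\psi_n^2\ell^8$. Coupling $\widehat\beta_n^\top X_i$ with $\beta_0^\top X_i$ gives
\[
W_1(\mu^*_{\widehat\beta_n},\mu_0)\le\|\widehat\beta_n-\beta_0\|\,\frac1n\sum_{i=1}^n\|X_i\|+W_1(\mu^*_{\beta_0},\mu_0).
\]
The first term has expectation at most $C\psi_n\ell^4$, because $\EE\|X\|^2\le C$. The second is the $L^1$ distance between the distribution function $F_0$ of $Z$ and its empirical version. Its expectation is at most $n^{-1/2}\int\sqrt{F_0(1-F_0)}\lesssim n^{-1/2}\le\psi_n$, because $\nu>2$.\hfill$\Box$

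\subsection{Proof of Proposition \ref{pr:indep}}
Take $P_X\otimes P_Y$ as the reference measure in Lemma \ref{lem:swap}. The density of $P_{X,Y}$ is $\Gamma(x,y)=f^\epsilon(y-\beta_0^\top x)/f^Y(y)$, where $f^\epsilon$ and $f^Y$ are the Lebesgue densities of $\epsilon$ and $Y$. We compare $f_+=1-\rho+\rho\Gamma$ with $f_-=1$.

Let $\Pi$ be the operator that centres a function in $x$ and then in $y$. Its values have zero marginals, and its norm is at most $1$ on $L^2$ and at most $4$ on $L^1$. Since $\Pi\Gamma=\Gamma-1$, we can take
\[
\Delta_1=\rho\,\Pi(\Gamma\one_{|y|\le L}),\qquad\Delta'=0,\qquad\Delta''=\rho\,\Pi(\Gamma\one_{|y|>L}),\qquad m_1=1/2 .
\]
Then $\int|\Delta''|\le4\rho\,\PP(|Y|>L)$ and
\[
\int\Delta_1^2\le\rho^2\int_{-L}^L\frac{\EE f^\epsilon(y-Z)^2}{f^Y(y)}\,dy\le2\rho^2M_\epsilon L .
\]
This proves the first bound. For the second, we may assume $\rho>0$. Take $L=L_n$, and use Lemma \ref{lem:tails} and $n\rho L_n^{-\nu}=N_n$.\hfill$\Box$

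\subsection{Proof of Theorem \ref{th:lower}}
We use Le Cam's two-point method: if the data distributions under two models are at total variation distance at most $1/2$, the minimax risk is at least one quarter of the distance between the two targets.

\emph{Step 1: two models.} Let $s(t)=(1+|t|)^\kappa$. Let $p^0$ be the density on $\RR^d$ under which $x_1$ has density $\frac\nu2(1+|x_1|)^{-\nu-1}$ and, given $x_1$, the other coordinates are independent and uniform on $[-s(x_1),s(x_1)]$. Following the classical idea of \citet{CH88} and \citet{Fan91}, we add a rapid oscillation. With $T=15\sqrt\ell$ and $\mathcal S=\RR\times[-1,1]^{d-1}$, let
\[
p=p^0+p^1,\qquad p^1(x)=c_1e^{-12x_1^2}\cos(Tx_1)\,x_2\,\one_{\mathcal S}(x),
\]
where $c_1>0$ is a constant so small that $|p^1|\le p^0/2$. As $p^1$ is odd in $x_2$, $p$ is a probability density. Both models have design $p$ and noise $\mathcal N(0,1)$. Their regression vectors are $\beta_\pm=(1,\pm\delta,0,\dots,0)^\top$, with $0<\delta\le1/4$. Let $\mu_\pm$ be the distributions of the latent predictor and $f^Y_\pm$ the densities of the response.

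We check (A1)--(A3). As $p\asymp p^0$, it suffices to do so for $p^0$. Condition (A1) holds because $\|x\|\le\sqrt d(1+|x_1|)$. For $|w|\le1$, the map $t\mapsto t+\delta ws(t)$ has slope between $3/4$ and $5/4$ and moves the origin by at most $1/4$. Hence $\mu_\pm$ has a density of order $(1+|z|)^{-\nu-1}$. This gives (A2), and also
\begin{equation}\label{eq:fY}
f^Y_\pm(y)\gtrsim(1+|y|)^{-\nu-1}.
\end{equation}
For $t\ge1$, the event $\{2t\le x_1\le4t\}$ has probability of order $t^{-\nu}$ and implies $Z\ge t$. Given this event, the density of $X$ is at most a constant times the uniform density on a box whose sides are all at least $t^\kappa$. A unit vector $u$ has a coordinate of modulus at least $d^{-1/2}$, so $u^\top X$ has conditional density at most $Ct^{-\kappa}$. This gives (A3). The constants in these checks can be taken independent of $\kappa$.

\emph{Step 2: the marginal distributions.} Since $p^0$ is even in $x_2$, only $p^1$ contributes to $\mu_+-\mu_-$. For a constant $c_2>0$,
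\begin{equation}\label{eq:FT}
\int e^{i\omega z}\,d(\mu_+-\mu_-)(z)=ic_2\big(e^{-(\omega-T)^2/48}+e^{-(\omega+T)^2/48}\big)\int_{-1}^1w\sin(\omega\delta w)\,dw .
\end{equation}
The function $z\mapsto e^{iTz}$ is $T$-Lipschitz. Taking $\omega=T$ therefore gives
\begin{equation}\label{eq:sep}
W_1(\mu_+,\mu_-)\gtrsim\delta\qquad\text{if }\delta\le1/T .
\end{equation}

Let $k(x,y)=\varphi(y-\beta_+^\top x)-\varphi(y-\beta_-^\top x)$, which is odd in $x_2$, and let
\[
\eta(y)=f^Y_+(y)-f^Y_-(y)=\int p^1(x)k(x,y)\,dx .
\]
If $\delta|x_2|\le3$ and $|t-x_1|\le1$, then
\begin{equation}\label{eq:k}
|k(x,y)|\lesssim\delta|x_2|\,e^{-2(y-t)^2/5},\qquad\varphi(y-\beta_\pm^\top x)\gtrsim e^{-3(y-t)^2/5}.
\end{equation}
As $2x_1^2+\frac25(y-x_1)^2\ge y^2/3$, it follows that
\begin{equation}\label{eq:p1k}
|p^1(x)k(x,y)|\lesssim\delta e^{-10x_1^2-y^2/3}\one_{\mathcal S}(x),\qquad|\eta(y)|\lesssim\delta e^{-y^2/3}.
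\end{equation}
The Fourier transform of $\eta$ is \eqref{eq:FT} times $e^{-\omega^2/2}$, so inversion gives $\sup|\eta|\lesssim e^{-T^2/50}$. Taking the geometric mean of the two bounds on $\eta$, we obtain
\begin{equation}\label{eq:eta}
\int|\eta|\lesssim e^{-T^2/100}\le n^{-2}.
\end{equation}

\emph{Step 3: the second claim.} Choose $c_0\le1/4$ so small that, when $N_n\le c_0$, the bound of Proposition \ref{pr:indep} with $M_\epsilon=1$ is at most $1/8$. The proposition applies because $\rho^2\le N_n$. For independent files, the two data distributions are at distance at most $n\int|\eta|\lesssim1/n$. With overlap $\rho$, they are thus at distance at most $1/2$ for $n$ large. The choice $\delta=1/4$ gives the bound on $R^\beta_n(\mathcal M_0)$. The choice $\delta=1/T$ and \eqref{eq:sep} give the bound on $R_n^\mu(\mathcal M_0)$.

For unknown noise, take $\delta=1/4$ and $X=X^0+\xi\,(1/2,2,0,\dots,0)^\top$, where $X^0\sim p^0$ and $\xi\sim\mathcal N(0,1)$ are independent. Then $\beta_-^\top X=\beta_-^\top X^0$ and $\beta_+^\top X=\beta_+^\top X^0+\xi$. Hence $\mu_+=\mu_-*\mathcal N(0,1)$, and $W_1(\mu_+,\mu_-)$ is a positive constant. Pair $\beta_+$ with the noise $\mathcal N(0,1)$ and $\beta_-$ with the noise $\mathcal N(0,2)$, both of which lie in $\mathcal Q$. Conditions (A1) and (A2) are preserved by adding a Gaussian term, and (A3) follows from Step 1 by conditioning on a value $\xi\ge0$. The two models have the same marginal distributions. Proposition \ref{pr:indep} therefore gives $R_n^\mu(\mathcal M)\ge c$.

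\emph{Step 4: the first claim.} We return to the models of Step 1. Assume also that $\delta\le L_n^{-\kappa}$, and let $L=\lceil L_n\rceil$. Then $\delta s(L)\le3$, so \eqref{eq:k} applies on the support of $p$ when $|x_1|\le L$. The Lebesgue densities of \eqref{eq:model} are
\[
f_\pm(x,y)=p(x)\big\{\rho\,\varphi(y-\beta_\pm^\top x)+(1-\rho)f^Y_\pm(y)\big\}.
\]
Let $\pi$ be the probability density proportional to $e^{-10x_1^2}\one_{\mathcal S}(x)$. Then $f_+-f_-$ is the sum of
\begin{align*}
\Delta_j&=\rho\,p^0k\,\one_{j\le x_1<j+1}\quad(-L\le j<L),&\Delta_*&=\rho\,\{p^1k-\pi(x)\eta(y)\},\\
\Delta'&=\rho\,p^0k\,\one_{|x_1|>L},&\Delta''&=\{\rho\pi(x)+(1-\rho)p(x)\}\,\eta(y).
\end{align*}
Each $\Delta_j$ has zero marginals, since $\int k\,dy=0$ and $p^0k$ is odd in $x_2$. So does $\Delta_*$, by the definition of $\eta$. We bound the terms of Lemma \ref{lem:swap} in turn. The constants in the minorants below are taken so small that the sum of those in use is at most $\min\{f_+,f_-\}$.

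For $\Delta_*$, note that on $\mathcal S$ we have $p(x)\gtrsim e^{-12x_1^2}$ and $\frac12(y-\beta_\pm^\top x)^2\le\frac35y^2+6x_1^2+1$. It follows that $f_\pm^Y(y)\gtrsim e^{-3y^2/5}$. For every $\rho$ we may thus take $m_*=ce^{-18x_1^2-3y^2/5}\one_{\mathcal S}(x)$. By \eqref{eq:p1k},
\begin{equation}\label{eq:star}
\frac1{|m_*|}\int\frac{\Delta_*^2}{m_*}\lesssim\rho^2\delta^2\int e^{-2x_1^2-y^2/15}\one_{\mathcal S}(x)\,dx\,dy\lesssim\rho^2\delta^2 .
\end{equation}

If $\rho>1/2$, take $m_j=cp^0(x)\one_{j\le x_1<j+1}e^{-3(y-j)^2/5}$, which \eqref{eq:k} allows. Again by \eqref{eq:k}, $\int\Delta_j^2/m_j\lesssim\delta^2s(L)^2|m_j|$. The $2L$ cells thus contribute at most $C\delta^2L^{2\kappa+1}\lesssim\delta^2/\psi_n^2$.

If $\rho\le1/2$, treat $\sum_j\Delta_j$ as a single term. By \eqref{eq:fY}, we may take $m=cp^0(x)(1+|y|)^{-\nu-1}$, which has constant mass. Then
\[
\int\frac{(\sum_j\Delta_j)^2}m\lesssim\rho^2\delta^2\int_{|x_1|\le L}p^0(x)\,x_2^2\,(1+|x_1|)^{\nu+1}dx\lesssim\rho^2\delta^2L^{2\kappa+1}\lesssim\frac{\delta^2}{\psi_n^2}.
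\]

For $\Delta'$, the Hellinger distance between two normal distributions gives
\[
\int\frac{k(x,y)^2}{\varphi(y-\beta_+^\top x)+\varphi(y-\beta_-^\top x)}\,dy\lesssim\delta^2x_2^2\qquad\text{for all }x.
\]
Since $\nu>2\kappa$ and $n=\rho L_n^{\nu+1}$, we get $n\int(\Delta')^2/(f_++f_-)\lesssim n\rho\delta^2L^{2\kappa-\nu}\lesssim\delta^2/\psi_n^2$. Finally, $n\int|\Delta''|\lesssim1/n$ by \eqref{eq:eta}.

Lemma \ref{lem:swap} now gives $\TV(\mathsf P_+,\mathsf P_-)\lesssim\delta/\psi_n+1/n$. If $N_n\ge c_0$, then $\psi_n\le c_0^{-1/2}L_n^{-\kappa}$. So, for a small constant $c_3$, every $\delta\le c_3\psi_n$ meets our restrictions and makes this distance at most $1/2$. Take $\delta=c_3\psi_n$ for $R_n^\beta$. For $R_n^\mu$, take $\delta=\min\{c_3\psi_n,1/T\}$ and use \eqref{eq:sep}.\hfill$\Box$

\subsection{Proof of Proposition \ref{pr:light}}
Use the two models of Step 1 of the previous proof, with $p^0$ replaced by the density proportional to $e^{-12x_1^2}\one_{\mathcal S}(x)$ and with $\delta=1/T$. They belong to $\mathcal M_{\rm sg}$. Step 2 is unchanged, and \eqref{eq:p1k} now holds with $p$ in place of $p^1$. Write $f_+-f_-=\Delta_*+\Delta''$, where $\Delta_*=\rho\{pk-\pi(x)\eta(y)\}$ and $\Delta''$ is as before. The minorant $m_*$ and the bound \eqref{eq:star} remain valid. Hence $\TV(\mathsf P_+,\mathsf P_-)\lesssim\delta+1/n$ for all $\rho$, and \eqref{eq:sep} concludes the proof.\hfill$\Box$

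\subsection{Proof of the lemmas}
\subsubsection{Proof of Lemma \ref{lem:G}}
The pointwise bound follows from $\varphi(t-y)\le Ce^{-|t|/B}e^{|y|/B}$. The Lipschitz bound follows from $\|\varphi'\|_{L^2(\RR)}\le1$.

The Fourier transform of $G\in\mathcal G^\circ$ is $e^{-\omega^2/2}F(\omega)$, where $F$ is analytic and bounded by $2$ in the strip $|\operatorname{Im}\omega|<1/B$. Cover $[-3\sqrt\ell,3\sqrt\ell]$ by $O(\sqrt\ell)$ intervals of half-length $1/(2B)$, with centres $\omega_j$. By Cauchy's estimate, the numbers $B^{-m}F^{(m)}(\omega_j)/m!$ have modulus at most $2$. Suppose that, for two functions $F$, these numbers agree within $n^{-4}$ for all $j$ and all $m\le C\ell$. Then the functions differ by at most $n^{-3}$ on $[-3\sqrt\ell,3\sqrt\ell]$. By Plancherel's identity, the corresponding elements of $\mathcal G^\circ$ are within $n^{-2}$ in $L^2(\RR)$.

There are $O(\ell^{3/2})$ such numbers, and each can be placed in one of $O(n^8)$ cells of diameter $n^{-4}$. Choosing one element of $\mathcal G^\circ$ for each occupied combination of cells gives the net.\hfill$\Box$

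\subsubsection{Proof of Lemma \ref{lem:basic}}
We use the following consequence of the inequality of \citet{GLZ00}; see also \citet{HR03}. Let $U_1,\dots,U_n$ be i.i.d., and let $k$ be a bounded symmetric kernel with $\EE k(u,U_1)=0$ for all $u$. For $\lambda\ge1$, with probability at least $1-Ce^{-\lambda}$,
\begin{equation}\label{eq:GLZ}
\Big|\sum_{i\ne j}k(U_i,U_j)\Big|\le C\Big\{n\lambda\big(\EE k(U_1,U_2)^2\big)^{1/2}+\lambda^{3/2}\big(n\sup_u\EE k(u,U_1)^2\big)^{1/2}+\lambda^2\sup|k|\Big\}.
\end{equation}

\emph{Step 1: decomposition.} Fix $(\beta,G)$, and write $V=V_{\alpha,L}(\beta,G)$ and $\tau=\tau(L)$. In $H_L$, let
\[
\Phi_i=\varphi(\cdot-Y_i),\qquad g_i=G_0(\cdot-\beta_0^\top X_i),\qquad h_i=h(X_i),\qquad R_i=\Phi_i-\alpha g_i .
\]
These vectors have norm at most $2$. We have $\EE\Phi_i=\EE g_i=\gamma$, so $\bar R:=\EE R_i=(1-\alpha)\gamma$. Put $\bar h=\EE h_i$, $\tilde h_i=h_i-\bar h$ and $s_i=\tilde h_i-2(R_i-\bar R)$. Expanding the squares and using $r\alpha=\rho$, we find
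\[
\DD_{r,L}(\beta,G)-\DD_{r,L}(\beta_0,\alpha G_0)=\sum_{i\ne j}\langle h_i,h_j-2R_j\rangle+\sum_ie_i,\qquad e_i=\langle h_i,\,rh_i+2\rho g_i-2\Phi_i\rangle .
\]
By \eqref{eq:model}, $\EE\langle h_i,\Phi_i\rangle=\rho\,\EE\langle h_i,g_i\rangle+(1-\rho)\langle\bar h,\gamma\rangle$. Thus $\EE e_i=rV-2(1-\rho)\langle\bar h,\gamma\rangle$, and the difference of the criteria equals $T_0+T_1+T_2+T_3$, where
\begin{align*}
T_0&=n(n-1)\langle\bar h,\bar h-2\bar R\rangle+nrV-2n(1-\rho)\langle\bar h,\gamma\rangle,\\
T_1&=(n-1)\sum_i\big\{\langle\tilde h_i,\bar h-2\bar R\rangle+\langle\bar h,s_i\rangle\big\},\\
T_2&=\sum_{i\ne j}\langle\tilde h_i,s_j\rangle,\qquad T_3=\sum_i(e_i-\EE e_i).
\end{align*}
With $u=n\|\bar h\|$ and $b=n\|\bar R\|$, we have
\begin{equation}\label{eq:T0}
T_0\ge\tfrac12u^2-2ub-2u+nrV\ge\tfrac14u^2+nrV-C(b^2+1).
\end{equation}

\emph{Step 2: variances.} The functions $\Phi_1$ and $g_1$ are nonnegative, have integral at most $1$, and have mean at most $\tau$ on $\{|t|\ge L\}$. By the Cauchy--Schwarz inequality, for every $f\in H_L$,
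\begin{equation}\label{eq:op}
\EE\langle\Phi_1,f\rangle^2\le\tau\|f\|^2,\qquad\EE\langle g_1,f\rangle^2\le\tau\|f\|^2 .
\end{equation}
In the same way, $\int|h_1|\le2$ gives
\[
\EE\langle h_1,h_2\rangle^2\le2\int_{|t|\ge L}\EE|h_1(t)|\;\EE h_1(t)^2\,dt .
\]
Since $G\ge0$, we have $|h_1|\le h_1+2g_1$, so $\EE|h_1(t)|\le|\bar h(t)|+2\tau$. Where $|\bar h(t)|\le\tau$, the integrand is at most $3\tau\,\EE h_1(t)^2$. Elsewhere it is at most $(\EE|h_1(t)|)^2\le9\bar h(t)^2$, because $|h_1|\le1$. Hence
\[
\EE\langle h_1,h_2\rangle^2\le6\tau V+18\|\bar h\|^2\le18w^2,\qquad w:=\tau+\sqrt{\tau V}+\|\bar h\| .
\]
The left-hand side is the squared Hilbert--Schmidt norm of $\EE h_1\otimes h_1$, which dominates the covariance operator of $h_1$. The Hilbert--Schmidt and operator norms of that covariance are therefore at most $Cw$. Together with \eqref{eq:op}, this gives
\[
\EE\langle\tilde h_1,f\rangle^2+\EE\langle s_1,f\rangle^2\le Cw\|f\|^2,\qquad\EE\langle\tilde h_1,s_2\rangle^2\le Cw^2 .
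\]
Also, \eqref{eq:model} and \eqref{eq:op} give $\EE\langle h_1,\Phi_1\rangle^2\le\rho V+\tau V$. Hence $\EE e_1^2\le C(rV+w^2)$.

\emph{Step 3: deviations.} Apply Bernstein's inequality to $T_1$ and $T_3$, and \eqref{eq:GLZ} to the symmetrized kernel of $T_2$. With probability at least $1-Ce^{-\lambda}$,
\begin{gather*}
|T_1|\le C(u+b)(\sqrt{nw\lambda}+\lambda),\qquad|T_2|\le C(nw\lambda+\lambda^2),\\
|T_3|\le C(\sqrt{nrV\lambda}+nw\lambda+\lambda).
\end{gather*}
Their sum is at most $u^2/8+nrV/4+C(b^2+\lambda^2+nw\lambda)$. Moreover,
\[
Cnw\lambda=C\lambda\Big(n\tau+\sqrt{\frac{n\tau}r}\sqrt{nrV}+u\Big)\le\frac{u^2}8+\frac{nrV}4+C'\lambda^2\Big(1+\frac{n\tau}r\Big).
\]
With \eqref{eq:T0}, we obtain
\begin{equation}\label{eq:point}
\DD_{r,L}(\beta,G)-\DD_{r,L}(\beta_0,\alpha G_0)\ge\frac{nr}2V-C\lambda^2\Big(1+\frac{n\tau}r\Big)-Cb^2 .
\end{equation}

\emph{Step 4: uniformity.} Take the product of an $n^{-6}$-net of $\{\|\beta\|\le B\}$ and the net of Lemma \ref{lem:G}. Let $\lambda$ be a large multiple of $\ell^{5/2}$. By the union bound and Markov's inequality, with probability at least $1-Cn^{-3}$, \eqref{eq:point} holds on the whole net and $\max_i\|X_i\|\le n^4$.

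Passing from $(\beta,G)$ to a nearest net point changes $G(\cdot-\beta^\top x)$ by at most $\min\{2,n^{-2}+n^{-6}\|x\|\}$ in norm. It thus changes $\DD_{r,L}$ by at most a constant. The value of $V_{\alpha,L}$ at the net point is at least $\frac12V_{\alpha,L}(\beta,G)-Cn^{-2}$. The lemma follows.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:curv}}
By Lemma \ref{lem:G}, there is $M=M(B)$ such that every $G\in\mathcal G$ has mass at least $3/4$ on $[-M,M]$. Let $D=8M$. Take $x,x'$ with $|\beta_0^\top x|,|\beta_0^\top x'|\ge L+D$, and put $a=(\beta-\beta_0)^\top x$ and $a'=(\beta-\beta_0)^\top x'$. We claim that
\begin{equation}\label{eq:two}
\|h(x)\|+\|h(x')\|\ge c\min\{1,|a-a'|\}.
\end{equation}
Note that $\|h(x)\|\ge\|G(\cdot-a)-\alpha G_0\|_{L^2[-D,D]}$, and likewise for $x'$.

If $|a|>2M$, then $\int_{-M}^M\{\alpha G_0-G(\cdot-a)\}\ge\frac38-\frac14$, so $\|h(x)\|\ge c$. The same argument applies if $|a'|>2M$.

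Otherwise, a change of variables and the triangle inequality eliminate $G$:
\[
\|h(x)\|+\|h(x')\|\ge\alpha\,\|G_0(\cdot+a)-G_0(\cdot+a')\|_{L^2[-6M,6M]} .
\]
Let $\chi$ be a fixed $1$-Lipschitz function, supported on $[-6M,6M]$, with $\chi(t)=t$ on $[-3M,3M]$. Assume $a\le a'$, and let $\xi$ have density $G_0$. Then
\[
\int\chi(t)\{G_0(t+a)-G_0(t+a')\}\,dt=\EE\{\chi(\xi-a)-\chi(\xi-a')\}\ge\Big(\frac34-\frac14\Big)(a'-a).
\]
The Cauchy--Schwarz inequality gives \eqref{eq:two}. It remains to square \eqref{eq:two} and to average over two independent draws of $X$ conditioned on $|Z|\ge L+D$.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:tails}}
The bounds on the tail of $Z$ follow from (A1) and (A3). Those for $Y$ follow from
\[
\PP(|Z|\ge L+2B)\,\PP(|\epsilon|\le2B)\le\PP(|Y|\ge L)\le\PP(|Z|\ge L/2)+2e^{-L/(2B)}
\]
and $\PP(|\epsilon|\le2B)\ge1/2$. By Lemma \ref{lem:G}, $\gamma(t)=\EE G_0(t-Z)\le C\,\EE e^{-|t-Z|/B}$. Let $|t|\ge2$. The event $\{|Z|<|t|/2\}$ contributes at most $Ce^{-|t|/(2B)}$. Summing (A2) over unit intervals shows that its complement contributes at most $C|t|^{-\nu-1}$. As $\gamma\le1$, the bounds on $\tau(L)$ and $\|\gamma\|^2$ follow.

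For the last claim, let $v\neq0$, condition on $X'$, and apply (A3) with $t=L+D$, $u=v/\|v\|$ and $b=u^\top X'$.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:swap}}
Let $\phi$ be a $[0,1]$-valued function of the two unordered samples, viewed as a symmetric function of the pairs $U_i=(X_i,Y_i)$. For $0<t<1$, let the pairs have density $f_t=tf_++(1-t)f_-$. Let $\Psi(u,u')$ be the integral of $\phi(u,u',U_3,\dots,U_n)$ over $U_3,\dots,U_n$. Its Hoeffding decomposition is
\[
\Psi(u,u')=\phi_0+\phi_1(u)+\phi_1(u')+\phi_2(u,u').
\]
All terms are defined everywhere and bounded, and $|\phi_1|\le1$. By orthogonality,
\begin{equation}\label{eq:hoeff}
n\int\phi_1^2f_t+\binom n2\int\phi_2^2\,f_t\otimes f_t\le\operatorname{Var}_t\phi\le\frac14 .
\end{equation}
Moreover, $\frac d{dt}\EE_t\phi=n\int\phi_1(f_+-f_-)$.

Define
\[
E_k(x,y,x',y')=\frac{\Delta_k(x,y)\,m_k(x',y')}{|m_k|},\qquad E_k^\sharp(x,y,x',y')=E_k(x,y',x',y).
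\]
Exchanging $y$ and $y'$ does not change the unordered samples, so it does not change $\Psi$. Hence $\int\Psi E_k=\int\Psi E_k^\sharp$. The additive part $\phi_0+\phi_1(x,y)+\phi_1(x',y')$ integrates to $\int\phi_1\Delta_k$ against $E_k$, because $\int\Delta_k=0$. It integrates to zero against $E_k^\sharp$: each of its terms is free of $x$ or of $y'$, and $\Delta_k(x,y')$ has zero marginals. Therefore
\[
\int\phi_1\Delta_k=\int\phi_2\,(E_k^\sharp-E_k).
\]
Since $m_k$ is a product, $m_k\otimes m_k$ is unchanged by the exchange. Thus $E_k^2/(m_k\otimes m_k)$ and $(E_k^\sharp)^2/(m_k\otimes m_k)$ both have integral $|m_k|^{-1}\int\Delta_k^2/m_k$. Also, $\sum_km_k\otimes m_k\le f_t\otimes f_t$, and \eqref{eq:hoeff} gives $n^2\int\phi_2^2\,f_t\otimes f_t\le1$. By the Cauchy--Schwarz inequality,
\[
n\Big|\sum_k\int\phi_1\Delta_k\Big|\le2\Big(\sum_k\frac1{|m_k|}\int\frac{\Delta_k^2}{m_k}\Big)^{1/2}.
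\]
For the other two terms, \eqref{eq:hoeff} and $f_t\ge\min\{t,1-t\}(f_++f_-)$ give
\[
n\Big|\int\phi_1\Delta'\Big|\le\frac1{2\sqrt{\min\{t,1-t\}}}\Big(n\int\frac{(\Delta')^2}{f_++f_-}\Big)^{1/2},\qquad n\Big|\int\phi_1\Delta''\Big|\le n\int|\Delta''| .
\]
Integrating over $t\in(0,1)$ and taking the supremum over $\phi$ proves the lemma.\hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem[Azadkia and Balabdaoui(2024)]{AB24} Azadkia, M. and Balabdaoui, F. (2024). Linear regression with unmatched data: a deconvolution perspective. \emph{J. Mach. Learn. Res.}, 25(197):1--55.
\bibitem[Bai and Hsing(2005)]{BH05} Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields}, 131:528--552.
\bibitem[Balabdaoui et~al.(2025a)]{BDND25} Balabdaoui, F., Di Noia, A. and Durot, C. (2025a). Deconvolution in unlinked linear models. arXiv:2512.19929.
\bibitem[Balabdaoui et~al.(2021)]{BDD21} Balabdaoui, F., Doss, C.~R. and Durot, C. (2021). Unlinked monotone regression. \emph{J. Mach. Learn. Res.}, 22(172):1--60.
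\bibitem[Balabdaoui et~al.(2025b)]{BSS25} Balabdaoui, F., Slawski, M. and Steffani, J. (2025b). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.
\bibitem[Balle et~al.(2019)]{BBGN19} Balle, B., Bell, J., Gasc\'on, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. In \emph{Advances in Cryptology (CRYPTO 2019)}.
\bibitem[Boucheron et~al.(2005)]{BBL05} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375.
\bibitem[Brown(1970)]{Brown70} Brown, M. (1970). An $M/G/\infty$ estimation problem. \emph{Ann. Math. Statist.}, 41:651--654.
\bibitem[Carpentier and Schl\"uter(2016)]{CS16} Carpentier, A. and Schl\"uter, T. (2016). Learning relationships between data obtained independently. arXiv:1601.00504.
\bibitem[Carroll and Hall(1988)]{CH88} Carroll, R.~J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 83:1184--1186.
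\bibitem[Dedecker and Michel(2013)]{DM13} Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \emph{J. Multivariate Anal.}, 122:278--291.
\bibitem[DeGroot and Goel(1980)]{DG80} DeGroot, M.~H. and Goel, P.~K. (1980). Estimation of the correlation coefficient from a broken random sample. \emph{Ann. Statist.}, 8:264--278.
\bibitem[D'Haultf\oe uille et~al.(2022)]{DGM22} D'Haultf\oe uille, X., Gaillac, C. and Maurel, A. (2022). Partially linear models under data combination. arXiv:2204.05175.
\bibitem[Durot and Mukherjee(2024)]{DuMu24} Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.
\bibitem[Fan(1991)]{Fan91} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272.
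\bibitem[Gassiat et~al.(2022)]{GLL22} Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.}, 50:303--323.
\bibitem[Gin\'e et~al.(2000)]{GLZ00} Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.
\bibitem[Gong et~al.(2026)]{GWX26} Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.
\bibitem[Houdr\'e and Reynaud-Bouret(2003)]{HR03} Houdr\'e, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In \emph{Stochastic Inequalities and Applications}, 55--69. Birkh\"auser.
\bibitem[Hsu et~al.(2017)]{HSS17} Hsu, D., Shi, K. and Sun, X. (2017). Linear regression without correspondence. arXiv:1705.07048.
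\bibitem[Jiao et~al.(2025)]{JWX25} Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.
\bibitem[Rigollet and Weed(2019)]{RW19} Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference}, 8:691--717.
\end{thebibliography}
\end{document}
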